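# Empirical likelihood for derivatives of a regression function with heavy-tailed responses: the trade-off between moments and tail smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider pointwise inference for the $\nu$th derivative of a regression function of Hölder smoothness $s>\nu$. The sample is independent and identically distributed, and the design density is locally bounded above and below. The response is non-degenerate and has $q>1$ conditional moments, locally uniformly. The contributions of its tails to the conditional mean have Hölder smoothness $t\in[0,s]$ in the covariate, where $t=0$ imposes no smoothness. We construct an empirical likelihood ratio which, with undersmoothing, has the unscaled $\chi_1^2$ limit whenever
$$q>\max\{2-t/s,\ (2s+1)/(s+\nu+1)\}.$$
Qin and Tsao (2005) obtained a scaled limit for $\nu=1$, $s=2$, $t=0$ and $q>2$. Below the threshold, no interval that is asymptotically valid over the model can have the usual length, even if this is required only for bounded responses. For given $(s,t,q)$, we also find the best rate for the length at distributions that happen to have $a\ge q$ moments. One randomized bandwidth rule, which does not use $a$, attains all these rates up to an arbitrarily slowly growing factor. Above the threshold it retains the $\chi^2_1$ limit.

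*Keywords:* bandwidth selection; derivative function; empirical likelihood; infinite variance; local polynomial fitting; Wilks theorem

## 1. Introduction

Let $(X_1,Y_1),\dots,(X_n,Y_n)$ be a random sample from the distribution of a pair $(X,Y)$, and write
$$m(z)=\mathrm E(Y\mid X=z).$$
We seek a confidence interval for $\theta=m^{(\nu)}(x)$ at a fixed point $x$. Our main concern is $\nu=1$, but the arguments apply to every integer $\nu\ge0$.

Empirical likelihood (Owen 1988) was combined with local linear fitting by Chen and Qin (2000) to give intervals for $m(x)$. Qin and Tsao (2005) treated $m'(x)$. Assuming two derivatives, a moment of order greater than two and a bandwidth with $nh^5\to0$, they obtained a scaled $\chi_1^2$ limit whose scale must be estimated. Later work has concentrated on smoothing bias and coverage accuracy. See Otsu *et al.* (2015), Ma and Yu (2020) and Fang *et al.* (2025) for empirical likelihood, and Armstrong and Kolesár (2020) and Calonico *et al.* (2022) for Wald intervals. All of this work requires at least a finite variance.

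When the variance is infinite, local least squares has non-normal limits (Hall *et al.* 2002). Local M-estimators (Tsybakov 1986; Chichignoud and Lederer 2014) avoid moment conditions, but they need not estimate the mean when the errors are skewed. Peng and Yao (2017) restore normality for the conditional mean by fitting an extreme value model to the tails. For means and linear models with $q<2$ moments, the optimal rate of estimation is $n^{-(q-1)/q}$ (Devroye *et al.* 2016; Sun *et al.* 2020). Hammouda *et al.* (2026) study adaptive intervals for a heavy-tailed mean.

This paper shows that the number of moments needed is governed by how smoothly the tails vary with the covariate. We assume no symmetry and no regular variation. In the model described in the abstract and specified by Conditions 1–4 below, we prove three results.

- Theorem 1 gives an unscaled $\chi_1^2$ limit for $q>q_0$, using a statistic that depends on neither $q$ nor $t$. For $\nu=1$ and $s=2$, the threshold is $q_0=\max(2-t/2,\,5/4)$. Thus $t=0$ is the setting of Qin and Tsao, and Lipschitz tails already admit infinite variance.
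- Theorem 2 gives a data-driven interval for given $(s,t,q)$ whose length adapts to the moments that the response actually has. Its coverage is asymptotically exact for $q>q_0$. A widened version is asymptotically valid, though possibly conservative, for every $q>1$.
- Theorem 3 shows that no method can improve the threshold or any of these rates.

To our knowledge, the threshold as a function of $t$ and the adaptive rates are new. Several ingredients have precedents. We fit large responses over wider windows; compare the variable bandwidths of Abramson (1982) and the wider auxiliary window that Young *et al.* (2026) use for efficiency under finite variance. Residual adjustment of an empirical likelihood appears in Xue and Zhu (2007), and balancing a standard error against a bias bound appears in Armstrong and Kolesár (2020). The lower bound follows the two-class approach of Low (1997) and Cai and Low (2004), with an accumulation argument in the spirit of Pfanzagl (1998).

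Section 2 constructs the empirical likelihood and states the theorems. Section 3 gives examples, and Section 4 contains the proofs.

## 2. Empirical likelihood for the derivative via local polynomial fitting

### 2.1. Local polynomial regression for a sliced response

Let $\mathcal U$ be one of $[-1,1]$, $[0,1]$ and $[-1,0]$, so that boundary points are included. Put $I=x+\delta\,\mathcal U$ for a fixed $\delta\in(0,1]$.

Fix an infinitely differentiable even function $\varphi$ that equals 1 on $[0,1]$, is non-increasing on $[1,2]$ and vanishes on $[2,\infty)$. Let $\psi_T(y)=y\varphi(y/T)$. Given a power of two $\tau\ge1$, define the slices
$$U_0=\psi_\tau,\qquad U_j=\psi_{2^j\tau}-\psi_{2^{j-1}\tau}\quad(j\ge1).$$
Then $\sum_jU_j(y)=y$, $\sum_j|U_j(y)|=|y|$ and $|U_j|\le2^{j+1}\tau$. For $j\ge1$, $U_j$ vanishes unless $2^{j-1}\tau<|y|<2^{j+1}\tau$. Hence at most two slices are non-zero at any $y$.

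Given a bandwidth $h\le\delta$ and an exponent $\beta\ge\nu+1$, put
$$h_j=2^{j/\beta}h,\qquad J=\max\{j:h_j\le\delta\}.$$
For $0\le j\le J$, let $\widehat P_j$ be the local polynomial fit of degree $p$ to the points $(X_i,U_j(Y_i))$, with kernel $K$ and bandwidth $h_j$. Explicitly, with $\mathbf v(u)=(1,u,\dots,u^p)^{\mathrm T}$ and $u_{ji}=(X_i-x)/h_j$, set
$$\mathbf S_j=\frac1{nh_j}\sum_{i}K(u_{ji})\mathbf v(u_{ji})\mathbf v(u_{ji})^{\mathrm T},\qquad \mathbf c_{ji}=\frac{K(u_{ji})}{nh_j}\,\mathbf S_j^{-1}\mathbf v(u_{ji}).$$
Then $\widehat P_j(z)=\mathbf v\{(z-x)/h_j\}^{\mathrm T}\sum_i\mathbf c_{ji}U_j(Y_i)$. If some $\mathbf S_j$ is singular, the statistics below may be defined arbitrarily.

Let $w_{ji}$ be $\nu!\,h_j^{-\nu}$ times the entry of $\mathbf c_{ji}$ that corresponds to $u^\nu$. For every polynomial $Q$ of degree at most $p$,
$$\sum_iw_{ji}Q(X_i)=Q^{(\nu)}(x).\tag{1}$$
We estimate $\theta$ by
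$$\hat\theta=\sum_{j=0}^J\widehat P_j^{(\nu)}(x)=\sum_{j=0}^J\sum_{i=1}^nw_{ji}U_j(Y_i).$$

### 2.2. Empirical likelihood for $m^{(\nu)}(x)$

Define
$$A_i=\sum_{j=0}^Jw_{ji}\{U_j(Y_i)-\widehat P_j(X_i)\},\qquad B_i=\frac{w_{0i}(X_i-x)^\nu}{\nu!}.$$
By (1), $\sum_iA_i=0$ and $\sum_iB_i=1$. For a candidate value $b$, let
$$W_i(b)=A_i+(\hat\theta-b)B_i,\tag{2}$$
$$l(b)=-2\log\sup\Big\{\prod_{i=1}^nn\pi_i:\ \pi_i\ge0,\ \sum_i\pi_i=1,\ \sum_i\pi_iW_i(b)=0\Big\},\tag{3}$$
with $l(b)=\infty$ if the constraints cannot be met. The confidence set is $R_\alpha=\{b:l(b)\le c_\alpha\}$, where $c_\alpha$ is the $1-\alpha$ quantile of $\chi_1^2$.

For $t>0$, let $\|g\|_t$ be the Hölder norm on $I$. This is the sum of the supremum norms of $g,\dots,g^{(\lceil t\rceil-1)}$ and the Hölder constant of the last of these, with exponent $t+1-\lceil t\rceil$. Put $\|g\|_0=\sup_I|g|$.

For $a>1$, we say that $M(a)$ holds if
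$$\sum_{k\ge0}2^{ka}\sup_{z\in I}P(|Y|>2^k\mid X=z)<\infty.$$
Equivalently, the conditional laws of $|Y|$ are stochastically dominated by one variable with a finite $a$th moment. A bounded conditional moment of any order greater than $a$ suffices. We let $M(\infty)$ mean that $Y$ is bounded. Finally, put
$$g_k(z)=\mathrm E\{\psi_{2^k}(Y)-\psi_{2^{k-1}}(Y)\mid X=z\},\qquad k\ge1.$$
Fix $s>\nu$, $t\in[0,s]$ and $q>1$. We use the following conditions.

**Condition 1.** *$K$ is non-negative and bounded, vanishes outside $\mathcal U$, and has positive integral. The degree satisfies $p\ge\lceil s\rceil-1$.*

**Condition 2.** *On $I$, $X$ has a density $f$ that is bounded away from zero and infinity, and $\|m\|_s<\infty$.*

**Condition 3.** *$M(q)$ holds, and $\sum_{k\ge1}2^{k(q-1)}\|g_k\|_t<\infty$.*

**Condition 4.** *There are $\tau_*\ge1$ and $c_0>0$ such that $\mathrm E\{(Y-c)^2\mathbf 1(|Y|\le\tau_*)\mid X=z\}\ge c_0$ for all real $c$ and all $z\in I$.*

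For $t=0$, the second part of Condition 3 follows from the first. Condition 4 only excludes degenerate responses. Define
$$q_0=\max\Big\{2-\frac ts,\ \frac{2s+1}{s+\nu+1}\Big\}.$$

**Theorem 1.** *Assume Conditions 1–4 with $q>q_0$, and let $nh\to\infty$ and $nh^{2s+1}\to0$. Take $\beta=\nu+1$ and any $\tau$ with $\tau=o\{(nh)^{1/2}\}$ and $\log\tau/\log(nh)\to1/2$. Then*
$$l(\theta)\xrightarrow{\mathcal L}\chi^2_1,$$
*uniformly over distributions that satisfy the conditions with the same constants. With probability tending to one, $R_\alpha$ is an interval. If $M(a)$ holds, its length is $O_p\{\tau^{(2-a)_+/2}(nh^{2\nu+1})^{-1/2}\}$.*

For example, $\tau$ may be the power of two nearest to $(nh)^{1/2}/\log(nh)$.

To compare with Qin and Tsao (2005), take $\nu=p=1$, $s=2$, $t=0$ and $q>2$. The probability that truncation affects any of the fits is at most $C\sum_jnh_j(2^j\tau)^{-q}\le Cnh\tau^{-q}\to0$. Outside this event,
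$$W_i(b)=w_{0i}\{Y_i-\widehat m(x)-b(X_i-x)\},$$
where $\widehat m$ is the local linear estimator. Up to a common factor, this is their estimating function with $Y_i$ centred. The centring removes their constant $1+m^2(x)/\sigma^2(x)$.

Their moment condition is stated unconditionally, but a conditional version is needed. Let $x=0$ and let $X$ be uniform on $[-1,1]$. Given $X$, let $Y=\pm X^{-2}$ with probability $X^4/2$ each, and $Y=0$ otherwise. Then $m=0$, the conditional variance is 1, and $\mathrm E|Y|^{9/4}<\infty$. Yet if $nh^5\to0$, all responses in the window vanish with probability tending to one.

### 2.3. Bandwidth selection and the length of the interval

Under heavy tails, the bandwidths of Theorem 1 need not give the shortest interval. We now regard $s,t,q,\tau_*$ as given and let the data choose the bandwidth. Put
$$\kappa=\frac{s-t}{q-1},\qquad\beta=\max\Big\{\nu+1,\frac{t-\nu}{q-1}\Big\},\qquad\zeta=s-\nu+\kappa+\beta.$$
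Direct calculation gives $\zeta=\max\{s+1+\kappa,\ (s-\nu)q/(q-1)\}$. Hence $q>q_0$ if and only if $\zeta<2s+1$, and $q<q_0$ if and only if $\zeta>2s+1$.

Choose any $\gamma=\gamma_n\to\infty$ with $\gamma\le\log n$, and set
$$H_0=\max\{(\gamma^2n)^{-1/(2s+1)},\,n^{-1/\zeta}\},\qquad H_d=2^dH_0,\qquad r_d=H_d^{s-\nu}.$$
For each $d\ge0$ with $H_d\le\delta$, compute the triple $(\hat\theta^{(d)},\mathbf A^{(d)},\mathbf B^{(d)})$ using $h=H_d$ and the least power of two $\tau\ge\tau_*H_d^{-\kappa}$. Let $\hat\sigma_d=|\mathbf A^{(d)}|$, where $|\cdot|$ is the Euclidean norm.

Draw $\Gamma$ uniformly from $[\gamma,2\gamma]$, independently of the data, and put
$$\hat d=\min\{d:\hat\sigma_d\le\Gamma r_d\},\qquad\hat\omega=\min\{1,\ 2\Gamma r_{\hat d}/\hat\sigma_{\hat d-1}\}.$$
Take $\hat\omega=0$ if $\hat d=0$, and use the last index if none qualifies. Form $(\hat\theta,\mathbf A,\mathbf B)$ as $\hat\omega$ times the triple with index $\hat d-1$ plus $1-\hat\omega$ times the triple with index $\hat d$. Then define $l$ and $R_\alpha$ through (2) and (3).

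Randomizing $\Gamma$ prevents near ties in the choice of $\hat d$. Mixing two triples prevents an abrupt fall in variance between grid points. Let $R_\alpha^+$ be the set of points within $\gamma^{1/2}r_{\hat d}$ of $R_\alpha$. For $q\le a\le\infty$, define
$$\rho(a)=\min\Big\{\frac{q-1}q,\ \ \frac{s-\nu}{s+1+\kappa},\ \ \frac{s-\nu}{2s+1+(2-a)_+\kappa}\Big\}.\tag{4}$$

**Theorem 2.** *Assume Conditions 1–4 and use the rule above.*

(i) *If $q>q_0$, then $l(\theta)\xrightarrow{\mathcal L}\chi_1^2$, so that $P(\theta\in R_\alpha)\to1-\alpha$.*

(ii) *For every $q>1$, $\liminf_nP(\theta\in R_\alpha^+)\ge1-\alpha$.*

(iii) *If $M(a)$ holds for some $a\ge q$, then $R_\alpha$ and $R_\alpha^+$ have length $O_p(\gamma n^{-\rho(a)})$.*

*Each statement is uniform over distributions that satisfy its assumptions with the same constants.*

The next theorem is a converse. It applies even to procedures that are valid only pointwise. Let $\mathcal F$ be the set of distributions satisfying Conditions 2–4 for the given $I,s,t,q,\tau_*$.

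**Theorem 3.** *Let $\alpha<1/2$, $q\le a\le\infty$ and $\epsilon_n=o(n^{-\rho(a)})$. No sequence of intervals $C_n$, randomized or not, has both of the following properties:*

(i) *$\liminf_nP(\theta\in C_n)\ge1-\alpha$ for each $P\in\mathcal F$;*

(ii) *the length of $C_n$ is $O_p(\epsilon_n)$ for each $P\in\mathcal F$ that satisfies $M(a)$.*

If $q<q_0$, then $\rho(\infty)=(s-\nu)/\zeta<(s-\nu)/(2s+1)$. Take $h=(n\log n)^{-1/(2s+1)}$. Theorem 3 then shows that no valid method has the length $O_p\{(nh^{2\nu+1})^{-1/2}\}$ that Theorem 1 gives for bounded responses. In this sense $q_0$ cannot be lowered. We make no claim about a $\chi^2_1$ limit at $q=q_0$.

## 3. Examples

Consider first the model
$$Y=m(X)+\varsigma(X)e,$$
where $e$ is non-degenerate and independent of $X$, with $\mathrm Ee=0$ and $\mathrm E|e|^q<\infty$. Suppose that Condition 2 holds, $\|\varsigma\|_t<\infty$ and $\inf_I\varsigma>0$. Then $M(q)$ and Condition 4 are immediate.

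For fixed $e$, the function $z\mapsto(\psi_{2^k}-\psi_{2^{k-1}})\{m(z)+\varsigma(z)e\}$ vanishes on $I$ unless $c2^k\le1+|e|\le C2^k$. In that case the chain rule bounds its $\|\cdot\|_t$ norm by $C2^k$. Therefore
$$\sum_k2^{k(q-1)}\|g_k\|_t\le C\,\mathrm E(1+|e|)^q,$$
and Condition 3 holds. For $\nu=1$ and $s=2$, Theorem 1 requires $q>2$ if $\varsigma$ is merely bounded. It requires $q>3/2$ if $\varsigma$ is Lipschitz, and $q>5/4$ if $\|\varsigma\|_{3/2}<\infty$. The errors may be arbitrarily skewed.

The shape of the tail may also vary with the covariate. If the conditional density satisfies $\int(1+|y|)^q\|f(y\mid\cdot)\|_t\,\mathrm dy<\infty$, then Condition 3 follows by taking the norm under the integral that defines $g_k$.

The table evaluates (4) for $\nu=1$ and $s=2$. The usual exponent is $1/5$ (Stone 1980).

| $t$ | $q$ | $q_0$ | $\rho(q)$ | $\rho(a)$ for $a\ge\max(2,q)$ |
|---|---|---|---|---|
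| 0 | 3 | 2 | 1/5 | 1/5 |
| 0 | 7/4 | 2 | 3/17 | 3/17 |
| 1 | 7/4 | 3/2 | 3/16 | 1/5 |
| 1 | 4/3 | 3/2 | 1/7 | 1/6 |
| 3/2 | 3/2 | 5/4 | 2/11 | 1/5 |
| 2 | 6/5 | 5/4 | 1/6 | 1/6 |

Above the threshold, protection against heavy tails costs nothing in rate when the tails turn out to be light. Below the threshold, it always has a cost. These comparisons are asymptotic, and we do not study finite-sample performance.

## 4. Proofs of theorems

The letters $c$ and $C$ denote positive constants that depend only on the fixed parameters and on the constants in the assumptions. We write $\mathrm E_X$ for expectation given the design. Put $G_j(z)=\mathrm E\{U_j(Y)\mid X=z\}$ and
$$\xi_i=\sum_{j=0}^Jw_{ji}\{U_j(Y_i)-G_j(X_i)\},\qquad\sigma^2=\sum_i\mathrm E_X\xi_i^2.$$
Given the design, the $\xi_i$ are independent and centred. We need four lemmas.

**Lemma 1.** *Under Conditions 1 and 2, there is an event $\mathcal E$, determined by the design, with $P(\mathcal E)\ge1-C/(nh)$ and the following property. On $\mathcal E$, for every $j\le J$, we have $|\mathbf c_{ji}|\le C/(nh_j)$, and at most $Cnh_j$ of the $\mathbf c_{ji}$ are non-zero. Consequently,*
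$$|w_{ji}|\le\frac C{nh_j^{\nu+1}},\qquad\sum_i|w_{ji}|\le\frac C{h_j^\nu},\qquad\sum_iw_{ji}^2\le\frac C{nh_j^{2\nu+1}},$$
$$\sum_iw_{0i}^2\ge\frac c{nh^{2\nu+1}},\qquad|\mathbf B|\le C(nh)^{-1/2}.$$

**Proof.** The eigenvalues of $\mathrm E\mathbf S_j=\int K(u)\mathbf v(u)\mathbf v(u)^{\mathrm T}f(x+h_ju)\,\mathrm du$ are bounded below by a positive constant. Each entry of $\mathbf S_j$ has variance at most $C/(nh_j)$. The number of design points in $x+h_j\mathcal U$ has mean and variance at most $Cnh_j$.

Chebyshev's inequality and $\sum_j(nh_j)^{-1}\le C/(nh)$ now give the event and all the upper bounds. The lower bound follows from $\sum_iw_{0i}(X_i-x)^\nu=\nu!$ and the Cauchy–Schwarz inequality. □

**Lemma 2.** *Assume Conditions 1–3 and $\beta\ge\max\{\nu+1,(t-\nu)/(q-1)\}$. Put*
$$\Delta=h^{s-\nu}+\tau^{1-q}h^{t-\nu},\qquad D=\tau/(nh^\beta).$$
*Then, on $\mathcal E$,*
$$\Big|\hat\theta-\theta-\sum_i\xi_i\Big|\le C\Delta,\qquad\max_i|\xi_i|\le CD,\tag{5}$$
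$$\mathrm E_X|\mathbf A-\boldsymbol\xi|+\mathrm E_X\big||\boldsymbol\xi|-\sigma\big|\le C\{D+(nh)^{-1/2}\Delta\}.\tag{6}$$

**Proof.** For $j\ge1$, we have $G_j=g_k$ with $2^k=2^j\tau$. Also $G_0=m-\sum_{j\ge1}G_j$. The assumption on $\beta$ gives $h_j^{t-\nu}\le2^{j(q-1)}h^{t-\nu}$ for all $j\ge0$. Condition 3 therefore yields
$$\sum_{j\ge1}\|G_j\|_t\,(h_j^{t-\nu}+h^{t-\nu})\le C\tau^{1-q}h^{t-\nu}.\tag{7}$$

Write $L_jg=\sum_iw_{ji}g(X_i)$. Then
$$\hat\theta-\theta-\sum_i\xi_i=(L_0m-\theta)+\sum_{j=1}^J(L_j-L_0)G_j-\sum_{j>J}L_0G_j.\tag{8}$$
Let $Q$ be the Taylor polynomial of a function $g$ at $x$ of degree $\lceil t\rceil-1$, with $Q=0$ if $t=0$. By (1) and Lemma 1,
$$|L_jg-Q^{(\nu)}(x)|\le C\|g\|_t\,h_j^{t-\nu}.$$
The same argument with $s$ in place of $t$ bounds the first term of (8) by $Ch^{s-\nu}$.

In the middle sum of (8), $Q^{(\nu)}(x)$ cancels. In the last sum, $Q^{(\nu)}(x)=0$ if $t\le\nu$. If $t>\nu$, then $|Q^{(\nu)}(x)|\le\|G_j\|_t\le C\|G_j\|_th_j^{t-\nu}$, because $h_j>\delta$. Thus the $j$th term of either sum is at most $C$ times the $j$th term of (7). This proves the first part of (5).

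For $j\le J$,
$$\frac{2^j\tau}{nh_j^{\nu+1}}=Dh_j^{\beta-\nu-1}\le D.\tag{9}$$
At most two slices are non-zero at any $y$, so $|\sum_jw_{ji}U_j(y)|\le CD$. The second part of (5) follows. It implies $\mathrm E_X(|\boldsymbol\xi|^2-\sigma^2)^2\le CD^2\sigma^2$, and hence $\mathrm E_X\big||\boldsymbol\xi|-\sigma\big|\le CD$.

It remains to bound
$$A_i-\xi_i=\sum_jw_{ji}\{G_j(X_i)-\widehat P_j(X_i)\}.$$
Let $\bar P_j=\mathrm E_X\widehat P_j$, and take suprema over $x+h_j\mathcal U$. The fit reproduces polynomials, and $\sum_i|\mathbf c_{ji}|\le C$. Therefore
$$\sup|G_j-\bar P_j|\le C\|G_j\|_th_j^t\quad(j\ge1),\qquad\sup|G_0-\bar P_0|\le Ch^\nu\Delta,$$
where the second bound uses (7).

Since $\mathrm E(|Y|\mid X=z)$ is bounded on $I$, we have $\mathrm E\{U_j^2(Y)\mid X=z\}\le C2^j\tau$. Consequently,
$$\mathrm E_X\sup|\widehat P_j-\bar P_j|\le C\{2^j\tau/(nh_j)\}^{1/2}.$$
Multiply these bounds by $(\sum_iw_{ji}^2)^{1/2}\le C(nh_j)^{-1/2}h_j^{-\nu}$ and sum over $j$. By (7) and (9),
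$$\mathrm E_X|\mathbf A-\boldsymbol\xi|\le C(nh)^{-1/2}\Delta+CD\sum_j(2^j\tau)^{-1/2}.$$
This proves (6). □

**Lemma 3.** *Assume Conditions 1 and 2. The following bounds hold on $\mathcal E$.*

(a) *Under Condition 4 with $\tau\ge\tau_*$, we have $\sigma^2\ge c/(nh^{2\nu+1})$.*

(b) *Under $M(a)$,*
$$\sigma^2\le C\Big\{\frac{\tau^{(2-a)_+}}{nh^{2\nu+1}}+\frac{(\tau h^{-\beta})^{(2-a)_+}}n\Big\}.$$
*The second term may be omitted if $\beta=\nu+1$ or $a\ge2$.*

**Proof.** On $\{|Y_i|\le\tau_*\}$, $\xi_i$ equals $w_{0i}Y_i$ minus a function of the design. Hence $\mathrm E_X\xi_i^2\ge c_0w_{0i}^2$, and (a) follows from Lemma 1.

For (b), we may assume $a\le2$. Put $\mu_j=\sup_{z\in I}\mathrm E\{U_j^2(Y)\mid X=z\}$. Because at most two slices overlap,
$$\sigma^2\le C\sum_{j\le J}\frac{\mu_j}{nh_j^{2\nu+1}}.$$
We have
$$U_0^2(y)\le1+\sum_{1\le2^k\le\tau}4^{k+1}\mathbf 1(|y|>2^k),\qquad U_j^2(y)\le(2^{j+1}\tau)^2\mathbf 1(|y|>2^{j-1}\tau)\quad(j\ge1).$$
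So $M(a)$ gives $\sum_j\mu_j(2^j\tau)^{a-2}\le C$.

The sequence $(2^j\tau)^{2-a}h_j^{-(2\nu+1)}$ is geometric, and is therefore largest at $j=0$ or $j=J$. Since $h_J\ge\delta/2$ and $2^J\le h^{-\beta}$, the bound follows. The last assertion holds because $\beta(2-a)\le2\nu+1$ in those cases. □

The next lemma is the usual quadratic expansion of empirical likelihood; compare Owen (1988) and Hjort *et al.* (2009).

**Lemma 4.** *Let $l$ be defined by (2) and (3), where $\sum_iA_i=0$, $\sum_iB_i=1$ and $|\mathbf B|\le o(1)$.*

(a) *For large $n$, $R_\alpha$ is an interval that contains $\hat\theta$ and has length at most $C|\mathbf A|$.*

(b) *Let $\xi_i$ be independent centred variables with total variance $\sigma^2>0$, bounded by a constant that is $o(\sigma)$. If*
$$\hat\theta-\theta=\sum_i\xi_i+o_p(\sigma),\qquad|\mathbf A-\boldsymbol\xi|=o_p(\sigma),$$
*then $l(\theta)\xrightarrow{\mathcal L}\chi_1^2$.*

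**Proof.** Let $\Pi$ be the set of probability vectors with $-2\sum_i\log(n\pi_i)\le c_\alpha$. It is compact and convex. On $\Pi$,
$$\sum_i\{n\pi_i-1-\log(n\pi_i)\}\le c_\alpha/2.$$
Every term is non-negative, so $n\pi_i\le C$ for each $i$. It follows that $\sum_i(n\pi_i-1)^2\le C$. By the Cauchy–Schwarz inequality,
$$\Big|\sum_in\pi_iA_i\Big|\le C|\mathbf A|,\qquad\Big|\sum_in\pi_iB_i-1\Big|\le C|\mathbf B|.$$
Thus $R_\alpha$ is the image of $\Pi$ under the continuous map $\pi\mapsto\hat\theta+\sum_i\pi_iA_i/\sum_i\pi_iB_i$. This proves (a).

For (b), Lindeberg's theorem gives $T=(\hat\theta-\theta)/\sigma\xrightarrow{\mathcal L}N(0,1)$, and Chebyshev's inequality gives $|\boldsymbol\xi|/\sigma\xrightarrow p1$. Put $Z_i=W_i(\theta)/\sigma$. Then $\sum_iZ_i=T$ and $|\mathbf Z-\boldsymbol\xi/\sigma|=o_p(1)$. Hence $\sum_iZ_i^2\xrightarrow p1$ and $\max_i|Z_i|\xrightarrow p0$.

If the $Z_i$ do not take both signs, then $\sum_iZ_i^2\le|T|\max_i|Z_i|$. This has probability tending to zero. Otherwise, Lagrange duality gives
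$$l(\theta)=2\max_\lambda\sum_i\log(1+\lambda Z_i).$$
The sum is concave in $\lambda$ and equals $\lambda T-\lambda^2/2+o_p(1)$ uniformly on bounded sets. Therefore $l(\theta)=T^2+o_p(1)$. □

In the next two proofs, the distribution may depend on $n$, with the constants held fixed. We condition on an arbitrary sequence of designs in the relevant events $\mathcal E$. This gives the stated uniformity.

**Proof of Theorem 1.** Let $t_1=\min\{t,(\nu+1)q-1\}$. Condition 3 holds with $t_1$ in place of $t$, and $(t_1-\nu)/(q-1)\le\nu+1$. So Lemma 2 applies with $t_1$. The inequality $q>q_0$ is equivalent to $t_1>s(2-q)$.

Put $N=nh$. For large $n$ we have $h\le N^{-1/(2s)}$, and Lemma 3(a) gives $\sigma\ge cN^{-1/2}h^{-\nu}$. Therefore
$$\frac D\sigma\le\frac{C\tau}{N^{1/2}}\to0,\qquad\frac\Delta\sigma\le CN^{1/2}h^s+CN^{1-q/2-t_1/(2s)+o(1)}\to0.$$
By Lemmas 1 and 2, the assumptions of Lemma 4(b) hold, and the limit follows. Also $|\mathbf A|=O_p(\sigma)$, so Lemmas 4(a) and 3(b) give the length. □

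**Proof of Theorem 2.** We attach the index $d$ to quantities computed with $H_d$. The events of Lemma 1 hold simultaneously for all $d$ with probability at least $1-C/(nH_0)\to1$. By the choice of $\tau$ and $H_0$,
$$\Delta_d\le Cr_d,\qquad D_d\le\frac{Cr_d}{nH_d^\zeta}\le C2^{-d}r_d.\tag{10}$$
Hence (6) gives
$$\mathrm E_X|\hat\sigma_d-\sigma_d|\le C2^{-d/2}r_d.\tag{11}$$

Suppose that $M(a)$ holds, as it always does for $a=q$. We first bound the second term in Lemma 3(b). It matters only if $a<2$ and $\beta>\nu+1$. In that case $\tau H_d^{-\beta}\asymp r_d^{-1/(q-1)}$, so the term is at most
$$\frac{(\tau H_d^{-\beta})^{2-q}}n=D_d(\tau H_d^{-\beta})^{1-q}\le Cr_d^2.$$
In all cases, therefore,
$$\sigma_d^2\le Cr_d^2\big[1+\{nH_d^{2s+1+(2-a)_+\kappa}\}^{-1}\big].$$

Let $d_a$ be the first index with $r_d\ge n^{-\rho(a)}$. Since $r_0\le n^{-\rho(a)}$, we have $r_{d_a}\le Cn^{-\rho(a)}$. The last display gives $\sigma_{d_a}\le Cr_{d_a}$. Thus, for large $n$,
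$$d^\circ=\min\{d:\sigma_d\le\Gamma r_d\}$$
exists and is at most $d_a$. It depends only on the design and $\Gamma$.

If $\hat d\ne d^\circ$, then $\Gamma$ lies between $\hat\sigma_d/r_d$ and $\sigma_d/r_d$ for some $d$. The variable $\Gamma$ is independent of the data and has density $1/\gamma$. So (11) gives
$$P(\hat d\ne d^\circ\mid X_1,\dots,X_n)\le\sum_d\frac{\mathrm E_X|\hat\sigma_d-\sigma_d|}{\gamma r_d}\le\frac C\gamma\to0.\tag{12}$$
On $\{\hat d=d^\circ\}$, the construction ensures that $|\mathbf A|\le3\Gamma r_{\hat d}$. Part (iii) now follows from Lemma 4(a).

By (12), it suffices to prove (i) and (ii) for the statistic computed with $d=d^\circ$ in place of $\hat d$. We also condition on $\Gamma$, so that $d$ is non-random. Passing to subsequences, we may treat three cases separately.

*Case 1: $d\ge1$.* Here $\sigma_{d-1}>\Gamma r_{d-1}$ and $\sigma_d\le\Gamma r_d$. Put
$$\omega=\min\{1,2\Gamma r_d/\sigma_{d-1}\},\qquad\boldsymbol\xi=\omega\boldsymbol\xi^{(d-1)}+(1-\omega)\boldsymbol\xi^{(d)},$$
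and let $\sigma^2$ be the total variance of $\boldsymbol\xi$. If $\omega=1$, then $\sigma>\Gamma r_{d-1}$. If $\omega<1$, the triangle inequality gives $\sigma\ge2\Gamma r_d-\Gamma r_d$. In either case $\sigma\ge c\gamma r_d$.

By (11), $\hat\sigma_{d-1}/\sigma_{d-1}\xrightarrow p1$, and so $\hat\omega-\omega=o_p(\omega)$. Also $\omega(\sigma_{d-1}+\sigma_d)\le3\Gamma r_d$. Together with (5), (6) and (10), this yields
$$\Big|\hat\theta-\theta-\sum_i\xi_i\Big|+|\mathbf A-\boldsymbol\xi|=O_p(r_d)+o_p(\omega)\,O_p(\sigma_{d-1}+\sigma_d)=o_p(\sigma).$$
Finally, $\max_i|\xi_i|\le Cr_d=o(\sigma)$. Lemma 4(b) gives the $\chi^2_1$ limit.

*Case 2: $d=0$ and $\sigma_0\ge\gamma^{1/4}r_0$.* By (10), $\Delta_0+D_0=o(\sigma_0)$. Lemmas 2 and 4(b) again give the $\chi_1^2$ limit.

*Case 3: $d=0$ and $\sigma_0<\gamma^{1/4}r_0$.* By (5), $|\hat\theta-\theta|=O_p(\gamma^{1/4}r_0)$. Since $\hat\theta\in R_\alpha$, we obtain $P(\theta\in R_\alpha^+)\to1$.

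The three cases prove (ii). If $q>q_0$, then $\zeta<2s+1$, so $H_0=(\gamma^2n)^{-1/(2s+1)}$ for large $n$. Lemma 3(a) then gives $\sigma_0\ge c\gamma r_0$. Case 3 cannot occur, and (i) follows. □

**Proof of Theorem 3.** Suppose that such intervals exist. We construct one distribution in $\mathcal F$ at which (i) fails.

Write $r=n^{-\rho(a)}$ and $a'=\min(a,2)$. For each $n$, choose $h\le1$ and a power of two $T\ge1$ according to which term attains the minimum in (4).

- **(A)** For the first term, take $h=1$ and $T\asymp n^{1/q}$.
- **(B)** For the second term, take $h=r^{1/(s-\nu)}$ and $T\asymp h^{-\kappa}$.
- **(C)** For the third term, take $h=r^{1/(s-\nu)}$. Take $T\asymp h^{-\kappa}$ if $a<2$, and $T=1$ otherwise.

Put $\eta=rh^\nu/T\le1$. Substitution gives, in every case,
$$T\eta\le h^s,\qquad T^q\eta\le Ch^t.\tag{13}$$
It also gives
$$nh\eta\le C\ \text{ in (A) and (B)},\qquad nh\eta^2T^{a'}\le C\ \text{ in (C)}.\tag{14}$$
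Choose $n_1<n_2<\cdots$ with $\epsilon_{n_i}\le8^{-i}n_i^{-\rho(a)}$, and denote the corresponding values by $h_i,T_i,\eta_i$.

Let $F$ put mass $1/4$ at 1. In case (C) with $a<2$, add mass $2^{-i-2}T_i^{-a}$ at $T_i$ for each $i$. Put the remaining mass, which is at least $1/2$, at 0.

Fix an infinitely differentiable $\phi:\mathbb R\to[0,1]$, supported in $[-1,1]$, with $\phi^{(\nu)}(0)>0$. For a set $\mathcal S$ of positive integers, define $P_{\mathcal S}$ as follows. The covariate is uniform on $I$. Given $X=z$, the law of $Y$ is obtained from $F$ by moving mass
$$4^{-i}\eta_i\,\phi\{(z-x)/h_i\}$$
from 0 to $T_i$, for every $i\in\mathcal S$.

We check that $P_{\mathcal S}\in\mathcal F$. The conditional masses at 0 and 1 are at least $1/6$, so Condition 4 holds. Every atom is at 0 or at a power of two, so $g_k(z)=2^kP(Y=2^k\mid X=z)$. By (13), both series in Condition 3 are bounded by
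$$C+C\sum_i4^{-i}T_i^q\eta_ih_i^{-t}<\infty.$$
Likewise, $\|m\|_s\le C+C\sum_i4^{-i}T_i\eta_ih_i^{-s}<\infty$. If $\mathcal S$ is finite, then $P_{\mathcal S}$ also satisfies $M(a)$. Termwise differentiation gives
$$\theta(P_{\mathcal S})=\theta(P_\emptyset)+\sum_{i\in\mathcal S}\vartheta_i,\qquad\vartheta_i=4^{-i}n_i^{-\rho(a)}\phi^{(\nu)}(0),$$
and $\vartheta_i\ge c2^i\epsilon_{n_i}$.

We now select $i_1<i_2<\cdots$ inductively. Write $P_k$ for the distribution associated with $\{i_1,\dots,i_k\}$, with $P_0=P_\emptyset$, and put $N_k=n_{i_k}$ and $N_0=1$. Properties (i) and (ii) hold at $P_{k-1}$. We can therefore choose $i_k$ so large that $4^{-i_k}N_{k-1}\le2^{-k}$ and the event
$$\mathcal A_k=\{\theta(P_{k-1})\in C_{N_k},\ \operatorname{length}(C_{N_k})<\vartheta_{i_k}\}$$
has probability at least $1-\alpha-1/k$ under $P_{k-1}$.

Let $P_\infty$ correspond to the whole sequence. Since $\theta(P_\infty)-\theta(P_{k-1})\ge\vartheta_{i_k}$, the interval misses $\theta(P_\infty)$ on $\mathcal A_k$.

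It remains to compare the laws of samples of size $N_k$. Between $P_k$ and $P_\infty$, their total variation distance is at most
$$N_k\sum_{j>k}4^{-i_j}\le2^{-k}.$$
To compare $P_{k-1}$ with $P_k$, write $i=i_k$. In cases (A) and (B), the distance is at most $C4^{-i}n_ih_i\eta_i\le C4^{-i}$, by (14).

In case (C), the conditional mass of $P_{k-1}$ at $T_i$ is at least $2^{-i-2}T_i^{-a'}$. Bound the Kullback–Leibler divergence of one observation by its chi-square divergence. The Kullback–Leibler divergence between the samples is then at most
$$Cn_ih_i\,16^{-i}\eta_i^2\,2^iT_i^{a'}\le C8^{-i},$$
again by (14). By Pinsker's inequality, the total variation distance tends to zero here too.

Consequently $P_\infty(\mathcal A_k)\ge1-\alpha-o(1)$, and
$$\limsup_kP_\infty\{\theta(P_\infty)\in C_{N_k}\}\le\alpha<1-\alpha.$$
This contradicts (i). □
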